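# Worst-Case Decay Rate and Integrated Absolute Error of PID Control for Uncertain Second-Order MIMO Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stabilizing PID gains are now well understood for several classes of uncertain nonlinear systems, but stability does not tell us how much error accumulates on the way to the setpoint. We study this question for second-order systems in $\mathbb R^n$ with a conservative position force, a one-sided bound on the position Jacobian, a norm bound on the velocity Jacobian, and a scalar input gain with a known positive lower bound. Every triple of scalar PID gains that regulates this class is shown to do so at the rate $1/t$. For bounded load and initial energy, this rate is uniform in the plant and the dimension, and it is sharp. Although $1/t$ is not integrable, the worst-case integrated absolute error after a unit load step is finite. Normalized by the integral gain, it lies between $\ell_n$ and $C\ell_{n+1}$. Here $\ell_n$ is the supremum of the lengths of strongly self-contracted curves in $\mathbb R^n$ with endpoints at distance one, and $C$ is independent of $n$. The worst case therefore grows exponentially with $n$, while over the linear plants of the class it has order $\sqrt n$. Exponential growth requires very stiff plants: a stiffness bound $\Lambda$ reduces the worst case to $O(\sqrt{\log(2+\Lambda)})$ in every dimension.

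## 1. Introduction

A PID loop is commonly judged by its response to a step in the load, and the usual figure of merit is the integrated absolute error (IAE), $\int_0^\infty|e(t)|\,dt$. The signed integral of the error is easy to compute. The integrator must end up carrying the load, so this integral is the load divided by the effective integral gain, whatever the plant. For a scalar loop whose error keeps its sign, the two integrals have the same magnitude. This is the basis of tuning rules that maximize the integral gain (Åström and Hägglund, 2006).

For nonlinear uncertain plants, the theory has concentrated on stability. Zhao and Guo (2017) constructed explicit stabilizing gains for scalar second-order systems. Xiang and Zhao (2025) gave a sufficient and a necessary gain region for MIMO systems with a conservative position force and a one-sided stiffness bound. They also showed that the necessary region is exact when the damping is a Hessian field. Yao (2026) narrowed the gap between necessity and sufficiency for scalar plants. Zhao, Zhu and Guo (2026) closed it for scalar plants and for MIMO plants with symmetric Jacobians.

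Much less is known about transients. When both Jacobians are bounded in norm, Zhao (2026) characterized, for $n\ge2$, the gains that give uniform exponential regulation. Under a one-sided stiffness bound, the results above give convergence without a uniform rate, and global exponential stability can fail (Zhao, Zhu and Guo, 2026, Proposition 2.6). This leads to a question that does not appear to have been considered: *is the IAE bounded over the uncertainty class of Xiang and Zhao, and how does the worst case depend on the number of degrees of freedom?*

The answer comes from the two distinctive features of this class. The one-sided bound admits arbitrarily stiff plants. Because the position force is conservative, the integrator of a stiff plant nearly follows the gradient flow of a convex function, namely the Legendre transform of the closed-loop potential. The IAE is proportional to the length of the integrator's path. For exact convex gradient flows, the speed is $O(1/t)$ (Brézis, 1973), and bounded paths in $\mathbb R^n$ have finite length (Manselli and Pucci, 1991; Daniilidis et al., 2010, 2015). A PID loop, however, has inertia and uncertain velocity-dependent forces, and it may oscillate. We must control these effects without assuming any separation of time scales.

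We make three contributions, each valid for every gain triple that regulates the class. First, we prove a sharp uniform $1/t$ bound on the error. Second, we bound the worst-case IAE above and below by the extremal lengths of self-contracted curves, which shows that it is finite but exponential in $n$. Third, we find its much smaller order for linear plants and for plants of bounded stiffness.

Section 2 formulates the problem and Section 3 states the results. Section 4 gives the proofs, and Section 5 concludes. The supporting lemmas are proved in Appendix A.

## 2. Problem Formulation

### 2.1 Notation

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $\|M\|$ for the induced matrix norm, and $M^{\rm sym}=(M+M^\top)/2$. The Legendre transform of a convex function $W$ is $W^*(\xi)=\sup_v(\xi\cdot v-W(v))$, and $\partial W$ is its subdifferential.

The letters $c$ and $C$ denote positive constants that may change from line to line. **They depend only on the PID gains and on the bounds $L_1,L_2,\underline b$ below.** In particular, they do not depend on the dimension, the plant, the actual input gain, the setpoint or the initial state.

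### 2.2 The control system

Consider

$$
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+bu,\qquad u=k_pe+k_i\int_0^te(s)\,ds+k_d\dot e, \tag{1}
$$

where $x_1,x_2\in\mathbb R^n$, $e=y^*-x_1$ for a constant setpoint $y^*$, and the gains are scalars. The unknown constant $b$ satisfies $b\ge\underline b>0$. Given $L_1,L_2\ge0$, we use three classes of plants.

- $\mathcal F^n$ consists of all $f\in C^1(\mathbb R^n\times\mathbb R^n,\mathbb R^n)$ such that, everywhere,
$$
\Big(\frac{\partial f}{\partial x_1}\Big)^{\rm sym}\preceq L_1I,\qquad \Big\|\frac{\partial f}{\partial x_2}\Big\|\le L_2,\qquad \frac{\partial f}{\partial x_1}(x_1,0)\ \text{is symmetric}. \tag{2}
$$
- $\mathcal S^n$ consists of the $f\in\mathcal F^n$ for which both partial Jacobians are symmetric everywhere.
- $\mathcal G^n$ consists of the $f\in\mathcal F^n\cap C^2$ of the form $\nabla U(x_1)+\nabla^2S(x_1)x_2$.

The first and third are the classes of Xiang and Zhao (2025). We have $\mathcal G^n\subset\mathcal S^n\subset\mathcal F^n$ and $\mathcal S^1=\mathcal F^1$.

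The gains are *admissible* for a class $\mathcal C$ if, for all $f\in\mathcal C$, $b\ge\underline b$, setpoints and initial states, the solution exists for $t\ge0$ and $(e,\dot e)\to0$. Put

$$
k=\underline bk_i,\qquad \phi=\underline bk_p-L_1,\qquad \kappa=\underline bk_d,\qquad m=\underline b/b\in(0,1].
$$

Each class contains the plants $L_1x_1+L_2x_2+\text{const}$. By the Routh–Hurwitz criterion, admissible gains therefore satisfy

$$
k>0,\qquad \phi>0,\qquad \phi(\kappa-L_2)>k. \tag{3}
$$

This is the necessary region $\Omega^{(2)}_{\rm pid}$ of Xiang and Zhao.

By (2), $f(\cdot,0)=\nabla U$ for some $U\in C^2$. Define the closed-loop potential

$$
W(y)=\tfrac12\underline bk_p|y|^2-m\big[U(y^*-y)-U(y^*)+\nabla U(y^*)\cdot y\big].
$$

It satisfies

$$
W(0)=0,\qquad \nabla W(0)=0,\qquad \nabla^2W\succeq\phi I. \tag{4}
$$

In the variables $y=e$, $z=\dot e$ and $\xi=-mf(y^*,0)-k\int_0^te\,ds$, system (1) becomes

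$$
\dot\xi=-ky,\qquad \dot y=z,\qquad m\dot z=\xi-\nabla W(y)-\kappa z+w, \tag{5}
$$

where $w=m[f(y^*-y,0)-f(y^*-y,-z)]$ satisfies $|w|\le L_2|z|$. Thus $\xi$ is the part of the load not yet carried by the integrator. We measure the state by

$$
R(t)=\big(|\xi(t)|^2+W(y(t))+m|z(t)|^2\big)^{1/2},\qquad R_0=R(0).
$$

Conversely, take any smooth $W$ satisfying (4) and any $\xi_0\in\mathbb R^n$. With $y^*=0$ and $b=\underline b$, the plant

$$
f(x_1,x_2)=\underline bk_px_1+\nabla W(-x_1)-\xi_0 \tag{6}
$$

belongs to $\mathcal G^n$ and gives (5) with $m=1$, $w=0$ and $\xi(0)=\xi_0$.

A *unit load response* is a solution of (1) with $x_1(0)=y^*$, $x_2(0)=0$ and $|f(y^*,0)|\le1$. It has $R_0\le1$. The normalized worst-case IAE is

$$
J(\mathcal C)=\sup\ \underline bk_i\int_0^\infty|e(t)|\,dt,
$$

where the supremum is over all unit load responses with $f\in\mathcal C$ and $b\ge\underline b$. By (5), the quantity being maximized is the length of the curve $\xi$.

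## 3. The Main Results

The first result turns convergence for each plant into a rate for the whole class.

**Theorem 1.** *Let $n\ge1$, let $\mathcal C$ be $\mathcal F^n$, $\mathcal S^n$ or $\mathcal G^n$, and let the gains be admissible for $\mathcal C$.*

*(i) Every solution of (1) with $f\in\mathcal C$ and $b\ge\underline b$ satisfies*

$$
|e(t)|+\sqrt m\,|\dot e(t)|\le\frac{CR_0}{1+t},\qquad \int_0^\infty\big[(1+t)|e|^2+(1+t)^2|\dot e|^2\big]dt\le CR_0^2 .
$$

*(ii) For every sufficiently large $T$, some affine $f\in\mathcal C$ has a unit load response with*

$$
\max_{T\le t\le2T}|e(t)|\ge\frac1{5\,\underline bk_iT}.
$$

**Remark 1.** No gain condition is assumed beyond admissibility. For $\mathcal F^n$, the theorem covers the sufficient region $\Omega^{(1)}_{\rm pid}$ of Xiang and Zhao and every admissible triple outside it. For $\mathcal S^n$ and $\mathcal G^n$, it covers the whole region (3).

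The sharp envelope $1/t$ is not integrable, so Theorem 1 leaves open whether $J(\mathcal C)$ is finite. This is settled by a geometric constant. A $C^1$ curve $\gamma:[t_0,t_1]\to\mathbb R^n$ with nowhere vanishing derivative is *strongly self-contracted* if

$$
\gamma'(t)\cdot(\gamma(T)-\gamma(t))>0\qquad\text{whenever }t<T \tag{7}
$$

(Durand-Cartagena and Lemenant, 2019). Such a curve is always approaching each of its future points. Define

$$
\ell_n=\sup\frac{\operatorname{length}(\gamma)}{|\gamma(t_1)-\gamma(t_0)|},
$$

where the supremum is over all such curves in $\mathbb R^n$.

**Theorem 2.** *Under the assumptions of Theorem 1, every solution of (1) with $f\in\mathcal C$ and $b\ge\underline b$ satisfies $\int_0^\infty|e|\,dt\le C\ell_{n+1}R_0$. Moreover,*

$$
\ell_n\le J(\mathcal C)\le C\ell_{n+1}.
$$

*In particular,*

$$
\tfrac18\,2^{n/2}\le J(\mathcal C)\le Cn4^n .
$$

**Remark 2.** The lower bound does not involve $k_p$ or $k_d$, and its proof uses only smooth plants that do not depend on the velocity. To guarantee an IAE of at most $\varepsilon$ for all unit load responses, one needs $\underline bk_i\ge\ell_n/\varepsilon$. The integral gain must therefore grow exponentially with the number of degrees of freedom.

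The next result shows that this growth requires both nonlinearity and very large stiffness.

**Proposition 1.** *Under the assumptions of Theorem 1, let $f\in\mathcal C$ and $b\ge\underline b$.*

*(i) If $f$ is affine, then $\int_0^\infty|e|\,dt\le C\sqrt n\,R_0$. The subclass $\mathcal C_{\rm lin}$ of affine plants satisfies*

$$
\sqrt n/5\le J(\mathcal C_{\rm lin})\le C\sqrt n .
$$

*(ii) If $\frac{\partial f}{\partial x_1}(x_1,0)\succeq-\Lambda I$ for some $\Lambda\ge0$ and all $x_1$, then*

$$
\int_0^\infty|e|\,dt\le C\sqrt{\log(2+\Lambda)}\,R_0 .
$$

*For large $\Lambda$ and $n\ge\log_2\Lambda$, this order is attained by affine plants.*

**Remark 3.** The proofs use admissibility only through affine test plants. Linear plants thus decide which gains regulate the class, yet they underestimate its worst-case IAE by a factor exponential in $n$. The orders in Proposition 1 agree with those found by Gupta et al. (2021) for the path length of gradient flows of quadratic functions.

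## 4. Proofs of the main results

We first introduce the quantities used throughout. By (4), $W^*$ is $C^2$, its gradient is $1/\phi$-Lipschitz, and $0\le W^*(\xi)\le|\xi|^2/(2\phi)$. Along a solution of (5), put

$$
\Pi(v)=W(v)-\xi\cdot v,\qquad \bar y=\nabla W^*(\xi),\qquad G=W(y)+W^*(\xi)-\xi\cdot y,
$$

$$
H=G+\tfrac m2|z|^2,\qquad E=|y|^2+H .
$$

The point $\bar y$ minimizes $\Pi$. It is where the plant would rest if the integrator were frozen, and $G=\Pi(y)-\Pi(\bar y)$. Strong convexity and Fenchel's inequality give, for every $v\in\mathbb R^n$,

$$
\Pi(y)-\Pi(v)\le G-\tfrac\phi2|v-\bar y|^2, \tag{8}
$$

$$
y\cdot(v-\xi)\le W^*(v)-W^*(\xi)+G. \tag{9}
$$

In particular, $G\ge\frac\phi2|y-\bar y|^2$ and $|\bar y|^2\le CE$. Also $E+W^*(\xi)\le CR^2$. Finally, differentiating $W^*(\xi)-H=\xi\cdot y-W(y)-\frac m2|z|^2$ yields

$$
\frac d{dt}\big(W^*(\xi)-H\big)=-k|y|^2+z\cdot(\kappa z-w). \tag{10}
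$$

### Proof of Theorem 1

(i) By Lemmas A2 and A3, the solution is global and, for $0\le s\le t$,

$$
H(t)\le Ce^{-c(t-s)}H(s)+C\int_s^te^{-c(t-\tau)}|y(\tau)|^2d\tau, \tag{11}
$$

$$
E(t)+\int_s^t|z|^2d\tau\le CE(s). \tag{12}
$$

The essential point in (12) is that its right side contains no term $|\xi(s)|^2$. For a stiff plant, $E$ becomes small long before $\xi$ does.

Integrating (10) and using $W^*\ge0$, $H\ge0$ and (12), we obtain

$$
k\int_s^t|y|^2\le W^*(\xi(s))+H(t)+(\kappa+L_2)\int_s^t|z|^2\le W^*(\xi(s))+CE(s).
$$

By (11), $\int_s^\infty H\le CH(s)+C\int_s^\infty|y|^2$. Hence

$$
\int_s^\infty E\,dt\le C\big(E(s)+W^*(\xi(s))\big)\le CR(s)^2. \tag{13}
$$

Next, $\frac d{dt}\frac12|\xi|^2=-k\xi\cdot y=k\big(G-W(y)-W^*(\xi)\big)$. Since $G\le E$, (13) gives

$$
\sup_{t\ge s}|\xi(t)|^2+\int_s^\infty\big(W(y)+W^*(\xi)\big)dt\le CR(s)^2. \tag{14}
$$

Now integrate the first inequality in (13) over $s\ge0$. Applying (13) and (14) at time zero gives $\int_0^\infty tE(t)\,dt\le CR_0^2$. By (12),

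$$
t^2E(t)\le C\int_0^tsE(s)\,ds\le CR_0^2,\qquad \int_0^\infty t^2|z|^2dt=2\int_0^\infty s\int_s^\infty|z|^2\,dt\,ds\le CR_0^2 .
$$

Combining these bounds with (12) and (13) at $s=0$, we conclude that

$$
\sup_{t\ge0}(1+t)^2E(t)+\int_0^\infty\big[(1+t)E+(1+t)^2|z|^2\big]dt\le CR_0^2. \tag{15}
$$

This proves (i).

(ii) Use the plant (6) with $W(y)=\frac K2|y|^2$, $K\ge\phi$ and $|\xi_0|=1$. Lemma A4, with $\Phi=W^*$ and $\delta=0$, shows that its unit load response satisfies

$$
|\xi(t)-e^{-kt/K}\xi_0|^2\le C/K\qquad(t\ge0).
$$

Since $e^{-1}-e^{-2}>0.23$, there is a constant $K_0\ge\max\{\phi,1\}$, independent of $n$, such that

$$
k\int_{K/k}^{2K/k}|y|\,dt\ge|\xi(K/k)-\xi(2K/k)|\ge\tfrac15\qquad(K\ge K_0). \tag{16}
$$

Taking $K=kT$ proves (ii). ∎

### Proof of Theorem 2

*Upper bound.* We may assume $R_0>0$. The curve $\xi$ need not be self-contracted. We will add one coordinate, of total variation at most $CR_0$, that makes it so.

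Let $t<T$. By (9), (10) and (12),

$$
y(t)\cdot(\xi(T)-\xi(t))\le W^*(\xi(T))-W^*(\xi(t))+G(t)\le H(T)+C\int_t^T|z|^2\le CE(t).
$$

By (15), there is therefore a constant $C_1$ such that

$$
\dot\xi(t)\cdot(\xi(T)-\xi(t))\ge-C_1R_0^2(1+t)^{-2}. \tag{17}
$$

A different estimate is needed when $T$ is close to $t$. Set

$$
\Delta(t)=(1+t)^{1/3},\qquad \rho(t)=\int_{\{\tau\ge0:\ |\tau-t|\le\Delta(t)\}}|z(\tau)|\,d\tau .
$$

If $t\le\tau\le t+\Delta(t)$, then $[t,\tau]$ lies in the integration windows of both $\rho(t)$ and $\rho(\tau)$. Hence

$$
y(t)\cdot y(\tau)\ge-\tfrac14|y(t)-y(\tau)|^2\ge-\rho(t)\rho(\tau).
$$

Integration in $\tau$ gives

$$
\dot\xi(t)\cdot(\xi(T)-\xi(t))\ge-k^2\rho(t)\int_t^T\rho\,d\tau\qquad(t<T\le t+\Delta(t)). \tag{18}
$$

The function $\rho$ is continuous and integrable. Indeed, if $d=|t-\tau|\le\Delta(t)$, then $d^3\le1+\tau+d$, and so $d\le2\Delta(\tau)$. Fubini's theorem, the Cauchy–Schwarz inequality and (15) give

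$$
\int_0^\infty\rho\le4\int_0^\infty\Delta|z|\le4\Big(\int_0^\infty(1+\tau)^{-4/3}\Big)^{1/2}\Big(\int_0^\infty(1+\tau)^2|z|^2\Big)^{1/2}\le CR_0 .
$$

Define $h(0)=0$ and

$$
\dot h(t)=k\rho(t)+2\sqrt{C_1}\,R_0(1+t)^{-7/6}.
$$

Then $\dot h>0$ and $0\le h\le CR_0$. For every $T>t$,

$$
\dot h(t)(h(T)-h(t))>k^2\rho(t)\int_t^T\rho\,d\tau .
$$

If $T\ge t+\Delta(t)$, then, since $\Delta(t)\le1+t$,

$$
\dot h(t)(h(T)-h(t))\ge4C_1R_0^2\,2^{-7/6}(1+t)^{-7/3}\Delta(t)>C_1R_0^2(1+t)^{-2}.
$$

Adding these inequalities to (18) and (17), respectively, shows that $(\xi,h)$ satisfies (7) in $\mathbb R^{n+1}$. By (14), any two points of this curve are at distance at most $CR_0$. Its length on each interval $[0,T]$ is therefore at most $C\ell_{n+1}R_0$. The same bound holds for $k\int_0^T|y|\,dt$, and we let $T\to\infty$.

*Lower bound.* Let $\gamma:[0,1]\to\mathbb R^n$ be strongly self-contracted, normalized by $\gamma(1)=0$ and $|\gamma(0)|=1$. By (7), it lies in the unit ball. We construct plants whose integrators nearly follow it.

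We first realize an inscribed polygon as a subgradient trajectory. This is an elementary polygonal counterpart of the realization theorem of Durand-Cartagena and Lemenant (2019). Put $p_j=\gamma(j/M)$ and $u_j=p_j-p_{j-1}$. The function

$$
(s,t,T)\mapsto\gamma'(s)\cdot\int_0^1\gamma'(t+\theta(T-t))\,d\theta
$$

is continuous, and it is positive on the compact set $\{s=t\le T\}$. Hence it is positive whenever $t\le T$ and $|s-t|$ is sufficiently small. For all large $M$, it follows that

$$
u_j\cdot(p_l-p_j)>0\qquad(1\le j<l\le M). \tag{19}
$$

For weights $\lambda_j>0$, define

$$
v_M=0,\qquad v_{j-1}=v_j+\lambda_j|u_j|^2,\qquad A_j(\eta)=v_j+\lambda_ju_j\cdot(p_j-\eta).
$$

Then $A_j(p_j)=v_j$ and $A_j(p_{j-1})=v_{j-1}$. Choose $\lambda_M,\dots,\lambda_1$ in this order, each so large that

$$
A_j(p_l)\le v_l\quad\text{and}\quad A_l(p_{j-1})\le v_{j-1}\qquad\text{for all }l>j .
$$

This is possible by (19) and $u_j\ne0$. We now have $A_j(p_l)\le v_l$ for all $j$ and $l$. Consequently, the convex function

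$$
\Phi=\max\{0,A_1,\dots,A_M\}
$$

vanishes at the origin and equals $A_j$ on the segment $[p_{j-1},p_j]$. Let $\eta$ traverse these segments in order, with velocity $k\lambda_ju_j$ on the $j$th, and let $t_j$ be the time at which it reaches $p_j$. Then $\dot\eta\in-k\,\partial\Phi(\eta)$ almost everywhere on $[0,t_M]$.

We next turn $\Phi$ into a plant. By (14), a fixed ball $B$ contains the unit ball and the curve $\xi$ of every unit load response. For any $\delta>0$ there is a smooth function $\Phi_\delta$ such that

- $|\Phi_\delta-\Phi|\le\delta$ on $B$;
- $\Phi_\delta(0)=0$ and $\nabla\Phi_\delta(0)=0$;
- $\nabla^2\Phi_\delta$ lies between two positive multiples of $I$ on $\mathbb R^n$.

To obtain it, note that for small $\delta'>0$ the function $\max\{\Phi-\delta',0\}$ is convex, globally Lipschitz and zero near the origin. Convolve it with a nonnegative mollifier of small support, and add a small positive multiple of $|\cdot|^2$.

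For small $\varepsilon>0$, the smooth function $W=(\varepsilon\Phi_\delta)^*$ satisfies (4), and $W^*=\varepsilon\Phi_\delta$. Consider the unit load response of the plant (6) with $\xi_0=p_0$. Lemma A4, applied to $\varepsilon\Phi$ and the curve $\eta(\varepsilon t)$, gives

$$
|\xi(t_j/\varepsilon)-p_j|^2\le C\varepsilon\Phi_\delta(p_0)+4k\delta t_M\qquad(0\le j\le M).
$$

Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $J(\mathcal C)\ge\sum_j|u_j|$. Letting $M\to\infty$ and taking the supremum over $\gamma$ gives $J(\mathcal C)\ge\ell_n$.

The explicit bounds now follow from Lemma A5. ∎

### Proof of Proposition 1

(i) We use the argument behind the bound of the $L^1$ norm by the nuclear norm of a Hankel operator (Glover et al., 1988). For affine $f$, system (5) is linear of order $3n$. The shifts $y(s+\cdot)$, $s\ge0$, therefore span a subspace of $L^2([0,\infty),\mathbb R^n)$ of dimension at most $3n$. In an orthonormal basis $(\varphi_i)$ of this space of continuous functions,

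$$
y(s+t)=\sum_ic_i(s)\varphi_i(t),\qquad \sum_i\|c_i\|_{L^2}^2=\int_0^\infty\!\!\int_0^\infty|y(s+t)|^2\,dt\,ds=\int_0^\infty t|y|^2dt .
$$

Setting $t=s$ and using (15), we obtain

$$
\int_0^\infty|y|\,dt=2\int_0^\infty|y(2s)|\,ds\le2\sum_i\|c_i\|_{L^2}\le C\sqrt n\,R_0 .
$$

For the lower bound, use (6) with $W(y)=\frac12\sum_{j=1}^n2^jK_0y_j^2$ and $\xi_0=n^{-1/2}(1,\dots,1)$. The coordinates decouple. By (16) and linearity, the integral of $k|y_j|$ over $[2^jK_0/k,\,2^{j+1}K_0/k]$ is at least $1/(5\sqrt n)$. These $n$ intervals have disjoint interiors, so $k\int_0^\infty|y|\ge\sqrt n/5$.

(ii) Now $\nabla^2W\preceq(\underline bk_p+\Lambda)I$, so $|\xi|^2\le C(2+\Lambda)W^*(\xi)$. By (13) and (14),

$$
\int_s^\infty R(t)^2dt\le C(2+\Lambda)R(s)^2\qquad(s\ge0).
$$

Integrating this inequality against $s\,ds$ and against $ds$, and then using it at $s=0$, gives $\int_0^\infty t^2R^2dt\le C(2+\Lambda)^3R_0^2$. Take $T=(2+\Lambda)^3$ and apply the Cauchy–Schwarz inequality on $[0,T]$ and on $[T,\infty)$. Since $|y|\le CR$, we get

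$$
\int_0^\infty|y|\le\Big(\log(1+T)\int_0^\infty(1+t)|y|^2\Big)^{1/2}+\Big(\frac1T\int_0^\infty t^2|y|^2\Big)^{1/2}\le C\sqrt{\log(2+\Lambda)}\,R_0 .
$$

For sharpness, use the example from (i) on $\lfloor\log_2(\Lambda/K_0)\rfloor$ coordinates, with stiffness $K_0$ and zero load on the others. ∎

## 5. Conclusion

For the uncertainty classes of Xiang and Zhao, every admissible triple of scalar PID gains gives a uniform error bound of order $1/t$, and this order cannot be improved. The normalized worst-case IAE lies between $\ell_n$ and $C\ell_{n+1}$. It is therefore finite in each dimension but grows exponentially with the dimension, although linear plants give only $\sqrt n$.

We have not removed the shift by one dimension between the two bounds, nor optimized the dependence of $C$ on the gains. The latter would be needed for a minimax tuning rule. Matrix gains and uncertain input matrices are also left for future work.

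## Appendix A. Technical Lemmas

Lemmas A1–A4 are stated under the assumptions of Theorem 1, so (3) holds. The first extracts Lyapunov parameters from linear test plants. Zhao (2026) uses a comparison of the same kind for norm-bounded Jacobians.

**Lemma A1.** *If $n\ge2$ and the gains are admissible for $\mathcal F^n$, there are $a,\mu>0$, depending only on $k,\phi,\kappa,L_2$, such that*

$$
\delta_1:=\kappa-\mu-\frac a2-\frac{L_2^2}{2a}>0,\qquad \delta_2:=\mu\phi-k-\frac{a\mu^2}2>0 .
$$

*Proof.* Identify the first coordinate plane with $\mathbb C$. Let $\zeta\in\mathbb C$ act by multiplication on this plane and as zero on its orthogonal complement. If $|\zeta|\le L_2$, then $f=L_1x_1+\zeta x_2+\text{const}$ belongs to $\mathcal F^n$, and the constant lets us prescribe $\xi(0)$. For $b=\underline b$ and $\omega>0$, system (5) has a solution with $y=e^{i\omega t}$ if

$$
\zeta=\kappa-k/\omega^2+i(\omega-\phi/\omega).
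$$

Admissibility excludes such solutions. With $\theta=\omega^{-2}$, it follows that

$$
F(\theta):=(\kappa-k\theta)^2+(\phi\theta-1)^2/\theta>L_2^2\qquad(\theta>0).
$$

The derivative $F'(\theta)=\phi^2-\theta^{-2}-2k(\kappa-k\theta)$ is negative at $1/\phi$ and positive at $\kappa/k>1/\phi$. Choose a zero $\theta$ between these points, and set

$$
a=\kappa-k\theta>0,\qquad \mu=(\phi-1/\theta)/a>0 .
$$

Substitution gives $2a\delta_2=F'(\theta)=0$ and $2a\delta_1=F(\theta)-L_2^2>0$. Decreasing $a$ slightly with $\mu$ fixed makes both $\delta_1$ and $\delta_2$ positive. ∎

**Lemma A2.** *Inequality (11) holds on the interval of existence of the solution.*

*Proof.* By (10) and $\frac d{dt}W^*(\xi)=-k\bar y\cdot y$,

$$
\dot H\le-(\kappa-L_2)|z|^2+k|y||y-\bar y| .
$$

Let $X=mz\cdot(y-\bar y)$, so that $|X|\le CH$. We have $|\dot{\bar y}|\le k|y|/\phi$ and $|y-\bar y|^2\le2G/\phi$. By convexity, $\nabla\Pi(y)\cdot(y-\bar y)\ge G$. Therefore

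$$
\dot X=mz\cdot(z-\dot{\bar y})-(\nabla\Pi(y)+\kappa z-w)\cdot(y-\bar y)\le-\tfrac12G+C|z|^2+C|y|^2 .
$$

For a sufficiently small constant $\delta>0$, the function $\tilde H=H+\delta X$ lies between $H/2$ and $2H$. Young's inequality and $m\le1$ give $\dot{\tilde H}\le-c\tilde H+C|y|^2$. Integration proves (11). ∎

**Lemma A3.** *The solution exists for all $t\ge0$ and satisfies (12).*

*Proof.* It suffices to prove, on the interval of existence, that

$$
|y(t)|^2+\int_s^t|z|^2d\tau\le CE(s)\qquad(s\le t). \tag{20}
$$

Indeed, Lemma A2 then gives (12). This bounds $y$ and $z$, so $\xi$ grows at most linearly and the solution is global.

**Case 1: $f\in\mathcal S^n$.** This covers $\mathcal S^n$, $\mathcal G^n$ and $\mathcal F^1$. The backward auxiliary variable and the function $\Psi$ used in this case are those of Zhao, Zhu and Guo (2026, Lemma 3.2).

Write the last equation of (5) as

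$$
m\dot z+\psi z+\phi y-\xi+N(y,z)=0,
$$

where $\psi=\kappa-L_2$ and

$$
N(y,z)=L_1y+L_2z+m[f(y^*-y,-z)-f(y^*,0)].
$$

Both partial Jacobians of $N$ are symmetric and positive semidefinite, and $N(y,0)=\nabla W(y)-\phi y$.

By (3), we can fix $\nu\in(k/\phi,\psi)$. On $[s,t]$, solve $\dot q=\nu(q-y)$ with $q(t)=y(t)$. Put $Q=y-q$, so that $\dot q=-\nu Q$ and $\dot Q=z+\nu Q$. Define

$$
\Psi(q,Q)=\int_0^1N(q+\theta Q,-\nu\theta Q)\cdot Q\,d\theta .
$$

The map $Q\mapsto N(q+Q,-\nu Q)$ has a symmetric Jacobian, so $\nabla_Q\Psi=N(y,-\nu Q)$. Also $Q\cdot\nabla_q\Psi\ge0$. Monotonicity of $N$ in its second argument now gives

$$
\dot\Psi\le N(y,-\nu Q)\cdot\dot Q\le N(y,z)\cdot\dot Q
$$

and

$$
\Psi\le\int_0^1N(q+\theta Q,0)\cdot Q\,d\theta=W(y)-W(q)-\tfrac\phi2(|y|^2-|q|^2). \tag{21}
$$

With $\sigma=\psi-m\nu\ge\psi-\nu>0$, set

$$
V=\tfrac m2|z|^2+m\nu z\cdot Q-\tfrac{\nu\sigma}2|Q|^2+\tfrac\phi2(|y|^2-|q|^2)+\tfrac k{2\nu}|q|^2-\xi\cdot Q+\Psi .
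$$

Differentiating and substituting the equation of motion yields

$$
\dot V\le-\sigma|z+\nu Q|^2-(\phi\nu-k)|Q|^2\le-c|z|^2 .
$$

Since $Q(t)=0$, we have $V(t)\ge\frac k{2\nu}|y(t)|^2$. By (21) and (8),

$$
V\le\tfrac m2|z|^2+G+\Big(m\nu z\cdot Q-\tfrac{\nu\sigma}2|Q|^2\Big)+\Big(\tfrac k{2\nu}|q|^2-\tfrac\phi2|q-\bar y|^2\Big).
$$

The first bracket is at most $Cm|z|^2$. The second is at most $C|\bar y|^2$, because $k/\nu<\phi$. Thus $V(s)\le CE(s)$, and (20) follows.

**Case 2: $\mathcal C=\mathcal F^n$ with $n\ge2$.** Take $a$ and $\mu$ from Lemma A1. For every vector $Y$,

$$
w\cdot(z+Y)\le\tfrac{L_2^2}{2a}|z|^2+\tfrac a2|z+Y|^2 .
$$

Taking the inner product of the last equation of (5) with $z+Y$ therefore gives

$$
(m\dot z+\nabla\Pi(y))\cdot(z+Y)+(\kappa-a)z\cdot Y\le-(\mu+\delta_1)|z|^2+\tfrac a2|Y|^2. \tag{22}
$$

*Step 1: the velocity is square integrable.* We use a Lyapunov function of the type employed by Xiang and Zhao:

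$$
V_1=\tfrac m2|z|^2+m\mu y\cdot z+\tfrac{\mu(\kappa-a)}2|y|^2+\Pi(y)+\tfrac\mu{2k}|\xi|^2 .
$$

By (22) with $Y=\mu y$, and since $y\cdot\nabla W(y)\ge\phi|y|^2$, we have $\dot V_1\le-\delta_1|z|^2-\delta_2|y|^2$. Moreover,

$$
V_1\ge\tfrac m2|z+\mu y|^2+\tfrac\mu{2k}\big|\xi-\tfrac k\mu y\big|^2+\tfrac12\big(\mu\delta_1+\delta_2/\mu\big)|y|^2 .
$$

Hence the solution is global and $z\in L^2(0,\infty)$.

*Step 2: a dissipation inequality without $|\xi|^2$.* We replace $y$ in the multiplier by its deviation from a two-sided time average. This is a noncausal multiplier in the sense of Zames and Falb (1968). Its weights are chosen so that only differences of values of $\Pi$ appear.

For a small constant $\varepsilon\in(0,\mu)$, put $\alpha=(\mu-\varepsilon)/2$ and $\beta=(\mu+\varepsilon)/2$. On $[s,t]$, solve

$$
\dot p=\varepsilon(y-p),\quad p(s)=y(s);\qquad \dot q=\varepsilon(q-y),\quad \beta q(t)=\varepsilon y(t)+\alpha p(t).
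$$

Set $P=y-p$, $Q=y-q$ and

$$
Y=\alpha P+\beta Q,\qquad Z=\beta Q-\alpha P,\qquad \Sigma=\alpha|P|^2+\beta|Q|^2 .
$$

Then $|Y|^2\le\mu\Sigma$ and $|Z|^2\le\mu\Sigma$. From $\dot P=z-\varepsilon P$ and $\dot Q=z+\varepsilon Q$ we get

$$
\dot Y=\mu z+\varepsilon Z,\qquad |\dot\Sigma-2z\cdot Y|\le2\varepsilon\Sigma. \tag{23}
$$

Define

$$
\Gamma=\Pi(y)+\frac\alpha\varepsilon\Pi(p)-\frac\beta\varepsilon\Pi(q),\qquad \Theta=\frac{|\alpha p+\beta q|^2-\alpha\beta|p-q|^2}{2\mu\varepsilon^2}.
$$

For fixed $v$, the time derivative of $\Pi(v)$ is $ky\cdot v$. Since $\varepsilon y+\alpha p-\beta q=Z$, strong convexity gives

$$
\begin{aligned}
\dot\Gamma&=\nabla\Pi(y)\cdot z+\alpha\nabla\Pi(p)\cdot P+\beta\nabla\Pi(q)\cdot Q+\tfrac k\varepsilon\,y\cdot Z\\
&\le\nabla\Pi(y)\cdot(z+Y)-\phi\Sigma+\tfrac k\varepsilon\,y\cdot Z .
\end{aligned} \tag{24}
$$

The vector $\alpha p+\beta q=\mu y-Y$ has derivative $-\varepsilon Z$, and $p-q=Q-P$ has derivative $\varepsilon(P+Q)$. Hence

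$$
\dot\Theta=-\frac{y\cdot Z}\varepsilon+\frac{Y\cdot Z-\alpha\beta(|Q|^2-|P|^2)}{\mu\varepsilon}=-\frac{y\cdot Z}\varepsilon+\frac\Sigma\mu. \tag{25}
$$

Now let

$$
V=\tfrac m2|z|^2+mz\cdot Y+\tfrac{\kappa-a}2\Sigma+\Gamma+k\Theta .
$$

By (22)–(25) and $m\le1$,

$$
\dot V\le-\delta_1|z|^2-\frac{\delta_2}\mu\Sigma+\varepsilon\big(|z|\sqrt{\mu\Sigma}+|\kappa-a|\Sigma\big).
$$

Fix $\varepsilon$ so small that the right side is at most $-\frac12\delta_1|z|^2$ and that $\varepsilon(\kappa-a)<\phi-k/\mu$. This is possible because $\delta_1,\delta_2>0$, and the choice depends only on $k,\phi,\kappa,L_2$.

*Step 3: the endpoints.* At time $s$ we have $p=y$, so (8) gives

$$
\Gamma=\frac\beta\varepsilon\big(\Pi(y)-\Pi(q)\big)\le\frac\beta\varepsilon\Big(G-\frac\phi2|q-\bar y|^2\Big).
$$

Thus $V(s)$ is at most $\beta G/\varepsilon$ plus a quadratic form in $(\sqrt m\,z,y,\bar y,q)$ with bounded scalar coefficients. The coefficient of $|q|^2$ is

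$$
\frac\beta2\Big(\kappa-a-\frac{\phi-k/\mu}\varepsilon\Big)<0 .
$$

Maximizing over $q$ gives $V(s)\le CE(s)$.

At time $t$, the terminal condition and convexity of $\Pi$ give $\Gamma\ge0$. The terminal condition also reads $\beta Q=\alpha P$, so $|Y|^2$, $\Sigma$ and $|p-q|^2$ are at most $C|P|^2$. Using $\alpha p+\beta q=\mu y-Y$ in $\Theta$, we obtain $V(t)\ge c|y(t)|^2-C|P(t)|^2$. Therefore

$$
|y(t)|^2+\int_s^t|z|^2\le CE(s)+C|P(t)|^2,\qquad P(t)=\int_s^te^{-\varepsilon(t-\tau)}z(\tau)\,d\tau. \tag{26}
$$

This holds for every $t\ge s$. By Step 1, $P(t)\to0$ as $t\to\infty$, so $\int_s^\infty|z|^2\le CE(s)$. The Cauchy–Schwarz inequality then gives $|P(t)|^2\le CE(s)$ for every $t\ge s$. Substitution in (26) proves (20). ∎

The next lemma uses only part (i) of Theorem 1 and its proof.

**Lemma A4.** *Consider a solution with $y(0)=z(0)=0$. Let $\Phi:\mathbb R^n\to\mathbb R$ be convex, and let $\eta:[0,T]\to\mathbb R^n$ be Lipschitz, with $\eta(0)=\xi(0)$ and $\dot\eta\in-k\,\partial\Phi(\eta)$ almost everywhere. If $|W^*-\Phi|\le\delta$ along both $\xi$ and $\eta$, then*

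$$
|\xi(t)-\eta(t)|^2\le CW^*(\xi(0))+4k\delta t\qquad(0\le t\le T).
$$

*Proof.* By (9) and the subgradient inequality,

$$
\frac d{dt}\tfrac12|\xi-\eta|^2\le k\big[W^*(\eta)-W^*(\xi)+G+\Phi(\xi)-\Phi(\eta)\big]\le k(G+2\delta)
$$

almost everywhere. Since $E(0)=W^*(\xi(0))$, (13) gives $\int_0^\infty G\le CW^*(\xi(0))$. Integration completes the proof. ∎

Finiteness of $\ell_n$ and the mean-width method below are due to Manselli and Pucci (1991). Their bound is $2^{O(n\log n)}$; see also Gupta et al. (2021). As we recall, exponential bounds with bases $\sqrt2$ and $4$ were announced by S. Bubeck from unpublished work with O. Angel, T. Merchán and F. Nazarov. We claim neither novelty nor optimality for the following lemma, and include a proof for completeness.

**Lemma A5.** *For every $n\ge1$, $\ \frac18\,2^{n/2}\le\ell_n\le(n+1)4^n$.*

*Proof.* For the lower bound, $\ell_1=1$, so let $d=\lfloor n/2\rfloor\ge1$ and $r=1000$. In $\mathbb C^d\subset\mathbb R^n$, consider

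$$
\gamma(t)=\big((2/r)^je^{ir^jt}\big)_{j=0}^{d-1},\qquad 0\le t\le\tfrac14 .
$$

With $\operatorname{sinc}x=(\sin x)/x$,

$$
\gamma'(t)\cdot(\gamma(t+\tau)-\gamma(t))=\tau\sum_{j=0}^{d-1}4^j\operatorname{sinc}(r^j\tau).
$$

For $0<\tau\le\frac14$, let $l\le d-1$ be the largest index with $r^l\tau\le\frac14$. The terms with $j<l$ are positive, and the term $j=l$ is at least $0.98\cdot4^l$. The term $j=l+1$, if present, is at least $-0.88\cdot4^l$, because $\operatorname{sinc}\ge-0.22$. Since $|\operatorname{sinc}x|\le1/x$, the remaining terms have total absolute value at most

$$
4^{l+2}\sum_{i\ge1}(4/r)^i<0.07\cdot4^l .
$$

Thus (7) holds. The curve has length at least $2^{d-3}$, and its endpoints are at distance at most $\frac14+2\sum_{j\ge1}(2/r)^j<\frac12$. Hence $\ell_n\ge2^{d-2}\ge\frac18\,2^{n/2}$.

For the upper bound, normalize $\gamma:[0,1]\to\mathbb R^n$ by $\gamma(1)=0$ and $|\gamma(0)|=1$. Let $B$ be the closed unit ball and put

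$$
\omega(t)=\frac1{\operatorname{vol}B}\int_B\max_{T\ge t}\,u\cdot\gamma(T)\,du .
$$

This function is Lipschitz and nonincreasing, with $\omega(0)\le1$ and $\omega(1)=0$.

Fix $t\in(0,1)$. Let $\mathcal K$ be the closed convex cone generated by the vectors $\gamma(T)-\gamma(t)$, $T>t$. It contains $\gamma'(t)$. For $t<T<T'$, (7) gives $|\gamma(T')-\gamma(T)|\le|\gamma(T')-\gamma(t)|$, so the generators have nonnegative inner products. Thus $\mathcal K$ is contained in its dual cone $\mathcal K^+=\{u:u\cdot v\ge0\text{ for all }v\in\mathcal K\}$.

Set $D=\mathcal K^+\cap B$. Projection onto $\mathcal K$ writes every vector as an orthogonal sum of an element of $\mathcal K$ and an element of $-\mathcal K^+$. Hence $B\subset D-D$. The inequality of Rogers and Shephard (1957) states that $\operatorname{vol}(D-D)\le\binom{2n}n\operatorname{vol}D$ for every convex body $D\subset\mathbb R^n$. It gives $\operatorname{vol}D\ge4^{-n}\operatorname{vol}B$.

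For $u\in-D$, the maximum defining $\omega(t)$ is attained at $T=t$. Comparing with earlier times gives, at points of differentiability,

$$
-\omega'(t)\ge\frac1{\operatorname{vol}B}\int_Du\cdot\gamma'(t)\,du .
$$

The integrand is nonnegative on $D$, and $v=\gamma'(t)/|\gamma'(t)|$ belongs to $D$. For $0\le\theta\le1$, the integrand is at least $\theta|\gamma'(t)|$ on $\theta v+(1-\theta)D\subset D$. Its mean over $D$ is therefore at least $|\gamma'(t)|\int_0^1(1-\theta)^nd\theta$. Thus $|\gamma'(t)|\le-(n+1)4^n\omega'(t)$ almost everywhere, and integration proves the bound. ∎
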